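\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HB}{\mathbf{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_\alpha(Q)}
\newcommand{\SO}{\mathbb{SO}}
\newcommand{\SL}{\mathbb{SL}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}

\title{Lower Bounds for Estimating Invariant Densities\\ on Symmetric Spaces of Non-Compact Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a $d$-dimensional symmetric space of non-compact type, the minimax squared $L_2$-risk over a Sobolev ball of densities of order $\alpha$ decays like $n^{-2\alpha/(2\alpha+d)}$.
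We determine how far this rate improves when the density is invariant under a known compact group of isometries.
For every such group and every $\alpha>0$, a symmetrized kernel estimator with a suitable bandwidth is minimax up to constants, and the risk is governed by the volumes of thin tubes around orbits.
If the identity component of the group fixes a geodesic pointwise, the rate does not improve at all, even when the orbit space has dimension two.
Otherwise it improves by a power of $n$, and the dimension of the orbit space replaces $d$ once $\alpha$ is large.
We find the exact rate for the maximal compact subgroup, which no group can beat, and the rate up to logarithms for every group on real hyperbolic space.
The exponent there can differ from that of the same linear action on Euclidean space.
\end{abstract}

\section{Introduction}
Distributions on a symmetric space often share some symmetries of the space.
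The law of a random covariance matrix may be unchanged by rotating the coordinates, and a latent density on hyperbolic space may be symmetric about a point or an axis.
Without such information the rate of estimation is known.
Let $\X=\G/\HB$ be a symmetric space of non-compact type and dimension $d$, and let $\F$ be the set of probability densities $f\in L_2(\X)$ with $\|\Delta^{\alpha/2}f\|_2\le Q$.
Asta constructed a kernel density estimator whose risk on $\F$ is of order $n^{-2\alpha/(2\alpha+d)}$ \cite{Asta21}, and gave a matching minimax lower bound in \cite{Asta24}.

We ask how far symmetry can improve this rate.
For a compact group $\Gamma$ of isometries of $\X$, put
$$R_n(\Gamma)=\inf_{\hat f}\ \sup\big\{\E_f\|\hat f-f\|_2^2\;:\;f\in\F\text{ is $\Gamma$-invariant}\big\}.$$
The infimum is over all estimators based on $n\ge2$ independent samples, and $\Gamma$, $\alpha$, $Q$ are known.
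Write $q$ for the dimension of the orbit space $\X/\Gamma$ and $\Gamma^0$ for the identity component of $\Gamma$.

Earlier work suggests that $q$ should replace $d$.
Tahmasebi and Jegelka obtain this reduction on compact manifolds, for regression \cite{TJ23} and for estimating distributions \cite{TJ24}.
Elliptical densities on $\R^d$ can be estimated at one-dimensional rates away from their center \cite{Liebscher}.
On the class $\F$, however, the reduction can fail completely.

\begin{thm}\label{thm:dichotomy}
Fix the following.
\begin{enumerate}
\item real numbers $\alpha,Q>0$
\item a symmetric space $\X$ of non-compact type and dimension $d$
\item a compact group $\Gamma$ of isometries of $\X$
\end{enumerate}
If $\Gamma^0$ fixes a geodesic pointwise, then $R_n(\Gamma)\asymp n^{-2\alpha/(2\alpha+d)}$.
Otherwise $R_n(\Gamma)=O(n^{-2\alpha/(2\alpha+d-1)})$, and $R_n(\Gamma)\asymp n^{-2\alpha/(2\alpha+q)}$ whenever $\alpha$ exceeds a finite threshold depending only on $\X$ and $\Gamma$.
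\end{thm}

For instance, an axially symmetric density on the $d$-dimensional hyperbolic space $\HH_d$ is a function of two variables, yet it is as hard to estimate as an arbitrary density.
The next result identifies the largest gain that any group can give.

\begin{thm}\label{thm:maximal}
Fix the following.
\begin{enumerate}
\item real numbers $\alpha,Q>0$
\item a symmetric space $\X=\G/\HB$ of non-compact type, dimension $d$ and rank $\ell$, exactly $k\ge0$ of whose irreducible factors are hyperbolic planes
\end{enumerate}
Then
$$R_n(\HB)\asymp
\begin{cases}
n^{-2\alpha/(2\alpha+\ell)},&\alpha>d/2-\ell,\\[2pt]
\big((\log n)^{(k+1)/2}/n\big)^{2\alpha/(2\alpha+\ell)},&\alpha=d/2-\ell,\\[2pt]
\big((\log n)^{k/2}/n\big)^{4\alpha/(2\alpha+d)},&\alpha<d/2-\ell.
\end{cases}$$
Moreover $R_n(\Gamma)\ge cR_n(\HB)$ for every compact group $\Gamma$ of isometries, with $c>0$ independent of $n$ and $\Gamma$.
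\end{thm}

On real hyperbolic space we can compute the exponent for every group.
After conjugation, $\Gamma$ is a subgroup of the orthogonal group and acts on the sphere $S^{d-1}$ of directions at the origin.
For $\omega\in S^{d-1}$, let $a(\omega)$ be the dimension of its orbit.
Let $s(\omega)$ be the dimension at $\omega$ of its \textit{stratum}, the set of directions whose stabilizer is conjugate to that of $\omega$.
If $a$ vanishes somewhere, the first case of Theorem \ref{thm:dichotomy} applies.

\begin{thm}\label{thm:hyperbolic}
Fix the following.
\begin{enumerate}
\item real numbers $\alpha,Q>0$
\item a closed group $\Gamma$ of orthogonal $(d\times d)$-matrices, acting on $\X=\HH_d$, with $a(\omega)>0$ for all $\omega\in S^{d-1}$
\end{enumerate}
Put $p=\max_\omega s(\omega)/a(\omega)$ and
$$D=\begin{cases}
\max\{q,\ d-(2\alpha+d-1)/p\},&p\ge2,\\
\max\{q,\ d/2-\alpha\},&p<2.
\end{cases}$$
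Then $c\,n^{-2\alpha/(2\alpha+D)}\le R_n(\Gamma)\le C(\log 2n)^{C}\,n^{-2\alpha/(2\alpha+D)}$ for constants $c,C>0$ independent of $n$.
\end{thm}

The lower bound in \cite{Asta24} carries a Euclidean mesh to $\X$ along the exponential map, and the resulting rate does not see the curvature.
Under symmetry the rate does see it, although the exponential map is equivariant (Example \ref{eg:curvature}).

All three theorems come from one formula.
Let $v_h(x)$ be the volume of the set of points within distance $h$ of the orbit $\Gamma x$, and put
$$V(h)=\sup_{f\in\F}\int_\X\frac{f(x)}{v_h(x)}\,dx.$$

\begin{thm}\label{thm:tube}
For $\alpha,Q,\X,\Gamma$ as in Theorem \ref{thm:dichotomy},
$$R_n(\Gamma)\asymp\inf_{0<h\le1}\Big\{h^{2\alpha}+\frac{V(h)}n\Big\},$$
with constants independent of $n$ and $\Gamma$.
The symmetrized kernel estimator \eqref{eqn:kde} attains this order for a suitable bandwidth.
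\end{thm}

As in \cite{Asta24}, the lower bound applies Assouad's Lemma to a mesh, but ours is a mesh of orbits.
One difficulty is that its cells have very different volumes, so the uniform volume condition used for density estimation on metric spaces in \cite{CGKPP} fails on $\X/\Gamma$.
A second difficulty is to evaluate $V(h)$.
A density can gather near small orbits only as far as its Sobolev norm allows, but it can lower that norm by spreading along such orbits towards infinity.
We handle this by decomposing the density into scales and using its $L_1$ and $L_2$ bounds together at each scale.

Several ideas here have precedents.
Lower bounds that spread mass thinly over an unbounded domain appear in \cite{JLL,GL}, and the effect of unbounded densities on $L_2$-risk is studied in \cite{Birge}.
In analysis, small orbits are known to limit the gain from symmetry in Sobolev embeddings \cite{HV}.
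Growth of orbits at infinity, and on Hadamard manifolds the uniqueness of the fixed point, governs the compactness of such embeddings \cite{ST,FKM}.
Theorem \ref{thm:dichotomy} can be read as a statistical counterpart of that criterion.

We do not determine the power of the logarithm in Theorem \ref{thm:hyperbolic}.
Outside the cases evaluated in Theorems \ref{thm:dichotomy}--\ref{thm:hyperbolic}, the rate is given only implicitly, by Theorem \ref{thm:tube}.

\section{Background}
The letters $c,C$ denote positive constants that may depend on $\X,\alpha,Q$.
They may also depend on $\Gamma$ from Lemma \ref{lem:growth} onwards, but not before.

\subsection{Assouad's Lemma}
We need a standard variant of the lemma in \cite[Chapter 24]{vdV}, in which the coordinates have unequal weights.

\begin{lem}\label{lem:assouad}
Fix the following.
\begin{enumerate}
\item finitely many non-zero orthogonal functions $G_j\in L_2(\X)$, $j\in J$
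\item $L_2$-densities $f_\theta=f_0+\sum_j\theta_jG_j$, $\theta\in\{0,1\}^J$, with $\int G_j^2/f_\theta\le1/n$ for all $j$ and $\theta$
\end{enumerate}
Then every estimator satisfies $\max_\theta\E_\theta\|\hat f-f_\theta\|_2^2\ge\frac1{64}\sum_j\|G_j\|_2^2$.
\end{lem}
\begin{proof}
Round the coefficient of $\hat f-f_0$ along $G_j$ to the nearest $\hat\theta_j\in\{0,1\}$.
By Bessel's inequality the loss is at least $\frac14\sum_j\|G_j\|_2^2\,1\{\hat\theta_j\ne\theta_j\}$.
If $\theta,\theta'$ differ only at $j$, then $\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2\le1/n$, so by Le Cam's inequality
$$\int\min(f_\theta^{\otimes n},f_{\theta'}^{\otimes n})\ge\tfrac12\big(1-\tfrac1{2n}\big)^{2n}\ge\tfrac18 .$$
For uniformly random $\theta$, the event $\hat\theta_j\ne\theta_j$ therefore has probability at least $1/16$.
\end{proof}

\subsection{Symmetric Spaces and Their Orbits}
We take $\G$ to be the identity component of the isometry group of $\X$ and $\HB$ to be the stabilizer in $\G$ of a base point $o$.
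Write $|x|=\dist(o,x)$, and write $B(x,r)$ for the open ball.
For bounded $r$ we have $\vol B(x,r)\asymp r^d$.
By Cartan's fixed point theorem we may assume that $\Gamma$ fixes $o$.
It then acts linearly on the tangent space $\mathfrak p$ at $o$, and $\exp:\mathfrak p\to\X$ is an equivariant diffeomorphism that does not decrease distances.
In particular, $\Gamma^0$ fixes a geodesic pointwise exactly when it fixes a non-zero vector of $\mathfrak p$.

\begin{eg}
Let $\X=\SL_m/\SO_m$, the positive definite matrices of determinant one.
Here $\mathfrak p$ consists of the traceless symmetric matrices.
A compact connected group $\Gamma\subset\SO_m$ commutes with a non-zero such matrix exactly when its action on $\R^m$ is reducible.
So by Theorem \ref{thm:dichotomy}, $\Gamma$ improves the rate if and only if it acts irreducibly on $\R^m$.
By Theorem \ref{thm:maximal}, densities depending only on the eigenvalues can be estimated at the $(m-1)$-dimensional rate if and only if $\alpha>(m-1)(m-2)/4$.
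\end{eg}

We use two general facts about an isometric action of a compact Lie group on a complete Riemannian manifold.

The first is the \textit{slice theorem} \cite[Chapters IV and VI]{Bredon}: the normal exponential map identifies a neighborhood of an orbit equivariantly with a neighborhood of the zero section in its normal bundle.
Split the normal space at a point $\omega$ as $\mathcal V\oplus\mathcal W$, where $\mathcal V$ is the space of vectors fixed by the stabilizer and $\mathcal W$ is its orthogonal complement.
Near $\omega$, the stratum consists of the orbits through $\exp_\omega\mathcal V$, so $s(\omega)=a(\omega)+\dim\mathcal V$.
These nearby orbits are uniformly Lipschitz images of the orbit of $\omega$.
In $\X$, the points with $\mathcal W=0$ form a dense open set, and their orbits have dimension $d-q$.

The second is that a lower bound on sectional curvature passes to the orbit space in the sense of Alexandrov, so that the Bishop--Gromov volume comparison holds there \cite[Chapter 10]{BBI}.
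It follows that for $0<h\le r\le1$, a ball of radius $r$ in $\X/\Gamma$ is covered by $C(r/h)^q$ balls of radius $h$.

Write $\dist_\Gamma(x,y)=\dist(\Gamma x,y)$ and let $T(x,r)=\{y:\dist_\Gamma(x,y)<r\}$ be the \textit{tube} of radius $r$, so that $v_r(x)=\vol T(x,r)$.
Let $N_r(x)$ be the largest size of an $r$-separated subset of $\Gamma x$.
Haar measure on $\Gamma$ has total mass one.

\begin{lem}\label{lem:tubes}
The following hold for $0<r\le100$ and $x,y\in\X$.
\begin{enumerate}
\item $v_r(x)\asymp v_{2r}(x)\asymp r^dN_r(x)$, and $v_r(x)\asymp v_r(y)$ if $\dist_\Gamma(x,y)\le20r$.
\item The set $\{\gamma\in\Gamma:\gamma y\in B(x,r)\}$ has Haar measure at most $Cr^d/v_r(y)$.
\item For every invariant function $F\ge0$,
$$\frac c{r^d}\int_{B(x,r)}F\ \le\ \frac1{v_r(x)}\int_{T(x,r)}F\ \le\ \frac C{r^d}\int_{B(x,2r)}F.$$
\item If $0<h\le r\le1$, then $\int_{T(x,r)}1/v_h\le C(r/h)^q$.
\end{enumerate}
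\end{lem}
\begin{proof}
Take a largest $r$-separated subset of $\Gamma x$.
The balls of radius $r/2$ about its points are disjoint and lie in $T(x,r/2)$, and the balls of radius $(j+1)r$ cover $T(x,jr)$.
This gives $v_{jr}(x)\asymp r^dN_r(x)$ for $1\le j\le21$, and part 1 follows.
An invariant function has the same integral over all balls of one radius centered on $\Gamma x$.
So the packing at scale $2r$ and the covering at scale $r$ give part 3.

For part 2, call the measure $\mu(x,r)$; it is an invariant function of $x$.
If $\mu(x,r)>0$, every $x'\in T(y,r)$ has a translate within $2r$ of $x$, so $\mu(x',3r)\ge\mu(x,r)$.
Hence
$$v_r(y)\,\mu(x,r)\le\int\mu(x',3r)\,dx'=\vol B(o,3r).$$

For part 4, cover $T(x,r)$ by $C(r/h)^q$ tubes of radius $h$.
By part 1, each contributes at most $C$ to the integral.
\end{proof}

\subsection{Helgason-Fourier Analysis}
The facts in this subsection are in \cite[Chapter IV]{Helgason1} and \cite[Chapter III]{Helgason2}.
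We take $\Delta$ to be non-negative.
The Helgason-Fourier transform $\mathcal H$ is an isometry on $L_2(\X)$.
It turns $\Delta$ into multiplication by $|\lambda|^2+|\rho|^2$, where $\lambda\in\R^\ell$ and $\rho$ is the half-sum of the positive roots.
It turns convolution with an $\HB$-invariant function $K$ into multiplication by $\mathcal H[K](\lambda)$.
The Plancherel density is at most $C(1+|\lambda|)^{d-\ell}$.

Fix an integer $M>\alpha$.
Let $\Phi$ be the Fourier transform of a real, smooth, rotation-invariant function supported in the open unit ball of $\R^\ell$, with integral one and with vanishing moments of orders $1,\ldots,M$.
Rescaling frequencies as in \cite{Asta21,Asta24}, define $K_h$ for $0<h\le1$ by $\mathcal H[K_h](\lambda)=\Phi(h\lambda)$.
We also write $K_h$ for the corresponding convolution operator and $K_h(x,y)$ for its symmetric kernel.
Since $\Phi$ is rotation-invariant, $K_h$ is a function of $\Delta$ and commutes with all isometries.
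The Paley--Wiener theorem and the inversion formula give
\begin{equation}\label{eqn:kernel}
|K_h(x,y)|\le Ch^{-d}\,1\{\dist(x,y)<h\}.
\end{equation}
Since $|1-\Phi(\lambda)|\le C\min(1,|\lambda|^M)$, the Plancherel theorem gives, for $f\in\F$,
\begin{equation}\label{eqn:bias}
\|f-K_hf\|_2\le Ch^\alpha,\qquad\sum_{r=1,\frac12,\frac14,\ldots}r^{-2\alpha}\|f-K_rf\|_2^2\le C.
\end{equation}
By \eqref{eqn:kernel} we have $\|K_1f\|_2\le C$, and hence also $\|f\|_2\le C$.
The \textit{symmetrized kernel estimator} is
\begin{equation}\label{eqn:kde}
\hat f_h(x)=\frac1n\sum_{i=1}^n\int_\Gamma K_h(x,\gamma X_i)\,d\gamma.
\end{equation}

The lower bounds need a positive smoothing operator.
Fix a smooth $\phi\ge0$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$.
For $0<r\le100$, let $P_r$ have kernel proportional to $\phi(\dist(x,y)^2/r^2)$, normalized to have integral one.
Then $P_r$ is a self-adjoint contraction of $L_2(\X)$ that preserves integrals and commutes with isometries and with $\Delta$.
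For each $t\ge0$,
\begin{equation}\label{eqn:bernstein}
\|\Delta^{t/2}P_rF\|_2\le C_t\,r^{-t}\|F\|_2.
\end{equation}
For even integers $t$ this follows by differentiating the kernel, and for other $t$ by H\"older's inequality in the spectral variable.
By Lemma \ref{lem:tubes}, every invariant $F\ge0$ satisfies
\begin{equation}\label{eqn:minorant}
P_rF(x)\ge\frac c{v_r(x)}\int_{T(x,r/2)}F.
\end{equation}
Finally, let $f_*$ be the heat kernel centered at $o$, at a time so large that $\|\Delta^{\alpha/2}f_*\|_2\le Q/2$.
It is a positive, bounded, invariant density.

\section{Main Proofs}
We prove Theorem \ref{thm:tube} first, and then estimate $V(h)$ in the settings of the other three theorems.

\begin{lem}\label{lem:lower}
For every invariant $f\in\F$ and every $0<h\le1$,
$$R_n(\Gamma)\ge c\min\Big\{h^{2\alpha},\ \frac1n\int\frac f{v_h}\Big\}.$$
\end{lem}
\begin{proof}
\textit{The mesh.}
Take a maximal family $(x_j)$ that is $h$-separated for $\dist_\Gamma$.
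The tubes $T_j=T(x_j,h)$ cover $\X$.
Put $\nu_j=\vol T_j$ and $\pi_j=\int_{T_j}f$.
By Lemma \ref{lem:tubes}, $\int f/v_h\le C\sum_j\pi_j/\nu_j$.

The tubes $T(x_j,h/2)$ are disjoint, so a comparison of volumes shows that a tube of radius $18h$ contains at most $C$ of the points $x_j$.
The family therefore splits into at most $C$ subfamilies that are $18h$-separated.
Hence there is a finite $18h$-separated subfamily $J_0$ with
$$\sum_{j\in J_0}\frac{\pi_j}{\nu_j}\ge c\int\frac f{v_h},\qquad\sum_{j\in J_0}\pi_j\le1.$$

Let $J_1=\{j\in J_0:\pi_j\ge1/n\}$.
Let $J_2$ consist of the $n$ indices in $J_0\setminus J_1$ with the smallest $\nu_j$, or of all of them if there are fewer than $n$.
On $J_0\setminus J_1$ the numbers $n\pi_j$ lie in $[0,1]$ and have sum at most $n$, so
$$\sum_{j\in J_0\setminus J_1}\frac{n\pi_j}{\nu_j}\le\sum_{j\in J_2}\frac1{\nu_j}.$$
With $J=J_1\cup J_2$ and $w_j=\max(\pi_j,1/n)$, we conclude that
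$$S:=\frac1n\sum_{j\in J}\frac{w_j}{\nu_j}\ge\frac cn\int\frac f{v_h},\qquad\sum_{j\in J}w_j\le2.$$
Define amplitudes $t_j=\min(1,h^\alpha S^{-1/2})\sqrt{w_j/n}$.
Then $t_j\le w_j$ and
\begin{equation}\label{eqn:amplitudes}
\sum_{j\in J}t_j^2/\nu_j=\min(S,h^{2\alpha}).
\end{equation}

\textit{The hypotheses.}
The function $\dist_\Gamma(x_j,\cdot)$ is continuous and unbounded, so it equals $6h$ at some point $x_j'$.
Put $T_j'=T(x_j',h)$, whose volume is comparable to $\nu_j$, and
$$\psi_j=\frac{P_h1_{T_j}}{\vol T_j},\qquad\psi_j'=\frac{P_h1_{T_j'}}{\vol T_j'},\qquad g_j=\psi_j-\psi_j'.$$
The invariant densities $\psi_j$ and $\psi_j'$ vanish outside the disjoint tubes $T(x_j,3h)$ and $T(x_j',3h)$, respectively.
So $\int g_j=0$, $|g_j|=\psi_j+\psi_j'$ and $\|g_j\|_2^2\asymp1/\nu_j$.
The functions $g_j$, $j\in J$, vanish outside the pairwise disjoint tubes $T(x_j,9h)$.
By \eqref{eqn:bernstein} and \eqref{eqn:amplitudes}, for all coefficients $\xi_j,\xi_j'\in[-1,1]$,
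$$\Big\|\Delta^{\alpha/2}\sum_{j\in J}t_j(\xi_j\psi_j+\xi_j'\psi_j')\Big\|_2^2\le Ch^{-2\alpha}\sum_{j\in J}t_j^2/\nu_j\le C.$$
Let $F=P_{20h}f+\sum_{j\in J}t_j|g_j|$, so that $\|F\|_1\le5$ and $\|\Delta^{\alpha/2}F\|_2\le C$.
For $\theta\in\{0,1\}^J$ put
$$f_\theta=(1-\epsilon\|F\|_1)f_*+\epsilon F+\epsilon^2\sum_{j\in J}\theta_jt_jg_j.$$
If $\epsilon>0$ is a small enough constant, each $f_\theta$ is an invariant member of $\F$ and $f_\theta\ge\epsilon F/2$.

\textit{The distances.}
We claim that $t_j^2\int g_j^2/F\le C/n$ for all $j\in J$.
Let $j\in J_1$ and $x\in T(x_j,9h)$.
Then $T_j\subset T(x,10h)$, so \eqref{eqn:minorant} gives $F(x)\ge c\pi_j/\nu_j$.
The quantity in the claim is thus at most $Ct_j^2/\pi_j\le C/n$.
For $j\in J_2$ we use $F\ge t_j|g_j|$, which bounds it by $2t_j\le2/n$.

After decreasing $\epsilon$, Lemma \ref{lem:assouad} applies with $G_j=\epsilon^2t_jg_j$.
It gives $R_n(\Gamma)\ge c\sum_Jt_j^2/\nu_j$, and \eqref{eqn:amplitudes} completes the proof.
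\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tube}]
For invariant $f$, the estimator \eqref{eqn:kde} has mean $K_hf$.
By \eqref{eqn:kernel} and part 2 of Lemma \ref{lem:tubes}, the function $x\mapsto\int_\Gamma K_h(x,\gamma y)\,d\gamma$ vanishes outside $T(y,h)$ and is bounded by $C/v_h(y)$.
Its squared $L_2$-norm is therefore at most $C/v_h(y)$.
With \eqref{eqn:bias} this gives
\begin{equation}\label{eqn:risk}
\E_f\|\hat f_h-f\|_2^2\le Ch^{2\alpha}+\frac Cn\int\frac f{v_h},
\end{equation}
which is the upper bound.

Averaging a density over $\Gamma$ keeps it in $\F$ and does not change $\int f/v_h$.
So Lemma \ref{lem:lower} gives $R_n(\Gamma)\ge c\min\{h^{2\alpha},V(h)/n\}$ for all $h\le1$.
The function $V$ is positive and non-increasing, and $V(1)\le C$.
If $V(1)>n$, the choice $h=1$ shows that both sides in the theorem are of order one.
Otherwise take the smallest $h\in\{1,\frac12,\frac14,\ldots\}$ with $V(h)/n\le h^{2\alpha}$.
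The infimum is at most $2h^{2\alpha}$, while the bound at $h/2$ gives $R_n(\Gamma)\ge c(h/2)^{2\alpha}$.
\end{proof}

By Theorem \ref{thm:tube}, an upper or lower bound of order $h^{-D}\log^\kappa(3/h)$ for $V(h)$ gives the corresponding bound of order $(\log^\kappa n/n)^{2\alpha/(2\alpha+D)}$ for $R_n(\Gamma)$.
Since $V(h/2)\le CV(h)$, it suffices to consider $h\in\{1,\frac12,\frac14,\ldots\}$.
From now on $h$ is such a number, and $\sum_r$ runs over $r=1,\frac12,\ldots,h$.
The next two lemmas bound $V(h)$ from below and from above.

\begin{lem}\label{lem:test}
If $F\ge0$ and $\|F\|_1+\|\Delta^{\alpha/2}F\|_2\le C$, then $V(h)\ge c\int F/v_h$.
In particular, every set $E$ of finite positive volume satisfies
$$V(h)\ge c\,\frac{\min\{1,\ h^\alpha(\vol E)^{1/2}\}}{\sup_Ev_h}.$$
\end{lem}
\begin{proof}
For a small constant $\epsilon$, the density $\epsilon F+(1-\epsilon\|F\|_1)f_*$ lies in $\F$.
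This proves the first claim.
For the second, take $F=\min\{(\vol E)^{-1},h^\alpha(\vol E)^{-1/2}\}\,P_h1_E$.
It is admissible by \eqref{eqn:bernstein}, and $P_h(1/v_h)\ge c/v_h$ by Lemma \ref{lem:tubes}.
\end{proof}

\begin{lem}\label{lem:scales}
Let $2\le u<\infty$ and $u'=u/(u-1)$.
Then, with $C$ independent of $u$,
$$V(h)\le Ch^{-q}\Big(\sum_r\big(r^{q+2\alpha/u}\,\|1/v_r\|_u\big)^{u'}\Big)^{1/u'}.$$
\end{lem}
\begin{proof}
Let $f\in\F$.
The operators $K_r$ commute, so
$$f=K_1(K_1f)+\sum_{r>h}(K_{r/2}+K_r)(K_{r/2}-K_r)f+(1+K_h)(f-K_hf).$$
Integrate against the bounded function $W=1/v_h$, and in each term move the first operator onto $W$.
By \eqref{eqn:kernel} and Lemma \ref{lem:tubes}, we have $|(1+K_h)W|\le C/v_h$ and, for $h\le r\le1$,
$$|K_rW(x)|+|K_{r/2}W(x)|\le\frac C{r^d}\int_{B(x,r)}W\le\frac C{v_r(x)}\int_{T(x,r)}W\le\frac{C(r/h)^q}{v_r(x)}.$$
Put $U_r=|f-K_rf|+|f-K_{r/2}f|$, and add $|K_1f|$ to $U_1$.
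Then
$$\int\frac f{v_h}\le Ch^{-q}\sum_rr^q\int\frac{U_r}{v_r}.$$
By \eqref{eqn:kernel}, $\|U_r\|_1\le C$.
By \eqref{eqn:bias}, $\|U_r\|_2=r^\alpha\epsilon_r$ with $\sum_r\epsilon_r^2\le C$.
Therefore
$$\|U_r\|_{u'}\le\|U_r\|_1^{1-2/u}\|U_r\|_2^{2/u}\le Cr^{2\alpha/u}\epsilon_r^{2/u}.$$
Now apply H\"older's inequality to each integral, and then to the sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:maximal}]
Take $\Gamma=\HB$.
The orbit space is isometric to a closed Weyl chamber $\mathfrak a^+\subset\R^\ell$, so $q=\ell$.
Volume on $\X$ projects to a constant multiple of $\prod_\beta\sinh^{m_\beta}\beta(Y)\,dY$ on $\mathfrak a^+$, where $\beta$ runs over the positive roots and the multiplicities $m_\beta$ sum to $d-\ell$ \cite[Chapter I, \S5]{Helgason1}.
For $r\le1$ and $Y\in\mathfrak a^+$ it follows that
$$v_r(\exp Y)\asymp r^\ell\prod_\beta\big(r+\sinh\beta(Y)\big)^{m_\beta}.$$
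For the lower estimate here, integrate over the points $Y+Y'$ with $|Y'|<r$ and $\beta(Y')\ge cr$ for all $\beta$.
Thus
$$\|1/v_r\|_2^2\asymp r^{-2\ell}\int_{\mathfrak a^+}\prod_\beta\frac{\sinh^{m_\beta}\beta(Y)}{(r+\sinh\beta(Y))^{2m_\beta}}\,dY.$$

The integral is a product over the irreducible factors of $\X$.
A hyperbolic plane contributes a factor of order $\log(3/r)$.
Any other irreducible factor, of dimension $d_i$ and rank $\ell_i$, contributes at most
$$\int\prod_\beta(r+\beta(Y))^{-m_\beta}\,dY=r^{2\ell_i-d_i}\int\prod_\beta(1+\beta(Y))^{-m_\beta}\,dY.$$
The last integral converges.
In rank one this is because $d_i-1\ge2$.
In higher rank, use the simple roots as coordinates $y_j\ge0$.
The simple roots and the highest root then bound the integrand by $(1+\sum_jy_j)^{-1}\prod_j(1+y_j)^{-1}$, which is integrable.
Matching lower bounds come from the region $|Y|<1/\ell$ for a plane and from $|Y|<r/\ell$ for the other factors.
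With $\chi_r=1_{B(o,1)}/v_r$, we have shown that
$$\|\chi_r\|_2^2\asymp\|1/v_r\|_2^2\asymp r^{-d}\log^k(3/r).$$
Put $\sigma_r=r^{\ell+\alpha}\|\chi_r\|_2$ and $\sigma=(\sum_r\sigma_r^2)^{1/2}$.
Lemma \ref{lem:scales} with $u=2$ gives $V(h)\le Ch^{-\ell}\sigma$.

For the reverse inequality, let $F_r=\sigma^{-1}r^{\ell+2\alpha}P_r\chi_r$ and $F=\sum_rF_r$.
Then $\|F\|_1\le C\sum_rr^\alpha\sigma_r/\sigma\le C$.
For $r'\le r$, \eqref{eqn:bernstein} gives
$$|\langle\Delta^{\alpha/2}F_r,\Delta^{\alpha/2}F_{r'}\rangle|\le\|\Delta^\alpha F_r\|_2\,\|F_{r'}\|_2\le C(r'/r)^\alpha\,\sigma_r\sigma_{r'}/\sigma^2.$$
Summing over $r$ and $r'$ shows that $\|\Delta^{\alpha/2}F\|_2\le C$.

Since $\mathfrak a^+$ is a convex cone with interior, every tube $T(x,r/2)$ contains at least $c(r/h)^\ell$ disjoint tubes of radius $h/4$.
The integral of $1/v_h$ over each of them is at least $c$.
So \eqref{eqn:minorant} gives $P_r(1/v_h)\ge c(r/h)^\ell/v_r$, and Lemma \ref{lem:test} gives
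$$V(h)\ge c\sum_r\int\frac{F_r}{v_h}\ge c\sum_r\sigma^{-1}r^{\ell+2\alpha}(r/h)^\ell\|\chi_r\|_2^2=ch^{-\ell}\sigma.$$
We conclude that
$$V(h)\asymp h^{-\ell}\Big(\sum_rr^{2\ell+2\alpha-d}\log^k(3/r)\Big)^{1/2}.$$
In the three cases of the theorem this has order $h^{-\ell}$, $h^{-\ell}\log^{(k+1)/2}(3/h)$ and $h^{\alpha-d/2}\log^{k/2}(3/h)$, respectively.
Theorem \ref{thm:tube} turns these into the stated rates.

Finally, any $\Gamma$ lies in the group of all isometries fixing $o$, in which $\HB$ has finite index.
The tube volumes of $\Gamma$ are therefore at most $C$ times those of $\HB$, and Theorem \ref{thm:tube} gives $R_n(\Gamma)\ge cR_n(\HB)$.
\end{proof}

For a general group we need to know that orbits grow as they leave the fixed point.

\begin{lem}\label{lem:growth}
Suppose that $\Gamma^0$ fixes no non-zero vector of $\mathfrak p$.
Then for $0<r\le1$,
$$N_r(x)\ge|x|/r\qquad\text{and}\qquad N_r(x)\ge ce^{c|x|}.$$
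\end{lem}
\begin{proof}
Write $x=\exp(tY)$ with $|Y|=1$ and $t=|x|$.
The average of $\gamma Y$ over $\Gamma^0$ is a fixed vector, hence zero, so the average of $|\gamma Y-Y|^2$ is $2$.
Thus $\Gamma^0Y$ is connected and has diameter at least $1$.
As $\exp$ does not decrease distances, the connected set $\Gamma^0x$ has diameter at least $t$.
This gives the first bound.

For the second, regard $\mathfrak p$ as a subspace of the Lie algebra $\mathfrak g$ of $\G$.
By the hypothesis and compactness of the unit sphere, there is a unit vector $Z$ in the Lie algebra of $\Gamma$ with $\|[\ad Y,\ad Z]\|\ge c$, where $c$ does not depend on $Y$.
In the Cartan inner product on $\mathfrak g$, $\ad Y$ is symmetric and $\ad Z$ is skew.
Choose an orthonormal eigenbasis of $\ad Y$, with eigenvalues $y_i$, and let $Z_{ij}$ be the entries of $\ad Z$.
The commutator has entries $(y_i-y_j)Z_{ij}$, and both factors are bounded.
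So some pair $i,j$ has $y_j-y_i\ge c$ and $|Z_{ij}|\ge c$.

Suppose that $\dist(e^{\tau Z}x,x)\le1$.
Then $g=e^{-tY}e^{\tau Z}e^{tY}$ moves $o$ by at most $1$, so it lies in a fixed compact subset of $\G$.
The $(i,j)$ entry of $\mathrm{Ad}(g)$ is therefore bounded:
$$e^{t(y_j-y_i)}\,|\tau Z_{ij}+O(\tau^2)|\le C.$$
If also $|\tau|\le c_0$, for a small constant $c_0$, this forces $|\tau|\le Ce^{-ct}$.
So the arc $\{e^{\tau Z}x:0\le\tau\le c_0\}$ contains a $1$-separated set of at least $ce^{ct}$ points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}]
We always have $v_h\ge ch^d$, so $V(h)\le Ch^{-d}$.
Suppose that $\Gamma^0$ fixes a geodesic pointwise.
Let $E$ be the $h$-neighborhood of a segment of this geodesic, so long that $\vol E\ge h^{-2\alpha}$.
The orbit of a point of $E$ lies in $|\Gamma/\Gamma^0|$ balls of radius $h$, so $v_h\le Ch^d$ on $E$.
Lemma \ref{lem:test} gives $V(h)\asymp h^{-d}$, which proves the first claim.

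Now suppose that $\Gamma^0$ fixes no geodesic pointwise.
If $d=2$, then $\Gamma^0=\HB$, and $V(h)\asymp h^{-1}$ by the proof of Theorem \ref{thm:maximal}.
If $d\ge3$, then $1/|x|$ is square integrable on $B(o,1)$, and Lemma \ref{lem:growth} gives
$$\int\frac f{v_h}\le Ch^{1-d}\int\frac{f(x)}{|x|}\,dx\le Ch^{1-d}(1+\|f\|_2)\le Ch^{1-d}$$
for $f\in\F$.
In both cases $V(h)\le Ch^{1-d}$, which proves the second claim.

Lemma \ref{lem:growth} also gives $1/v_r(x)\le Cr^{-d}e^{-c|x|}$.
Volumes of balls grow at most exponentially, so there is $u\ge2$, depending only on $\X$ and $\Gamma$, with $\|1/v_r\|_u\le Cr^{-d}$.
If $\alpha>u(d-q)/2$, the sum in Lemma \ref{lem:scales} is bounded and $V(h)\le Ch^{-q}$.
Conversely, let $E$ be a small fixed ball about a point with $\mathcal W=0$.
By the slice theorem $N_h\le Ch^{q-d}$ on $E$, so $v_h\le Ch^q$ there.
Lemma \ref{lem:test} gives $V(h)\ge ch^{-q}$, which proves the last claim.
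\end{proof}

\begin{rem}
The first case of Theorem \ref{thm:dichotomy} is not caused by tall peaks.
The density $f$ that Lemma \ref{lem:test} supplies in that case is bounded uniformly in $h$, and the hypotheses in Lemma \ref{lem:lower} satisfy $f_\theta\le C(1+\|f\|_\infty+n^{-1}h^{-d})$.
With $h\asymp n^{-1/(2\alpha+d)}$ they are bounded uniformly in $n$.
If the densities are bounded and also supported in a fixed compact set, then \eqref{eqn:risk} and part 4 of Lemma \ref{lem:tubes} give the upper bound $Cn^{-2\alpha/(2\alpha+q)}$.
\end{rem}

For Theorem \ref{thm:hyperbolic} we must control how many orbits on the sphere are small.
The quantities $N_\delta$, $a$ and $s$ are defined for any isometric action as they were above.

\begin{lem}\label{lem:slice}
Fix the following.
\begin{enumerate}
\item an isometric action of a compact Lie group on a closed Riemannian manifold $\mathbf M$ of dimension $m$
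\item a real number $u>0$
\end{enumerate}
Put $b=\min_{\omega\in\mathbf M}\{m-s(\omega)+ua(\omega)\}$.
Then, with $C$ depending on the action and on $u$,
$$\int_{\mathbf M}N_\delta^{-u}\le C\delta^b\log^m(3/\delta),\qquad0<\delta\le1.$$
\end{lem}
\begin{proof}
We use induction on $m$; the case $m=0$ is trivial.
By compactness it suffices to bound the integral over a small invariant neighborhood of the orbit of one point $\omega$.
Write $a=a(\omega)$, split the normal space as $\mathcal V\oplus\mathcal W$, and put $j=\dim\mathcal W=m-s(\omega)$.
Let $N'_\delta$ refer to the action of the stabilizer of $\omega$ on $\mathcal W$.

For small $z_0\in\mathcal V$ and $z\in\mathcal W$ we have
$$N_\delta(\exp_\omega(z_0+z))\ge c\,\delta^{-a}N'_\delta(z).$$
To see this, choose at least $c\delta^{-a}$ group elements $\gamma_i$ such that the points $\gamma_i\omega$ are $C\delta$-separated.
Choose also at least $cN'_\delta(z)$ points $z_l$ in the orbit of $z$ that are $C\delta$-separated.
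The projection onto the orbit of $\omega$ is Lipschitz and $\exp_\omega$ is locally bi-Lipschitz.
So for large $C$ the points $\gamma_i\exp_\omega(z_0+z_l)$ are $\delta$-separated.

If $j=0$, the integral over the neighborhood is at most $C\delta^{ua}\le C\delta^b$.
Otherwise let $I(\delta)$ and $b'$ be the integral and the exponent for the action of the stabilizer on the unit sphere of $\mathcal W$, which has dimension less than $m$.
By polar coordinates in $\mathcal W$ and the inductive hypothesis, the integral is at most
$$C\delta^{ua}\Big(\delta^j+\int_\delta^1t^{j-1}I(\delta/t)\,dt\Big)\le C\delta^{ua+\min(j,b')}\log^m(3/\delta).$$
By definition $ua+j\ge b$.
For a unit vector $z\in\mathcal W$ and small $t>0$, the orbit of $\exp_\omega(tz)$ has dimension $a$ plus that of the orbit of $z$.
By the slice theorem, its stratum has the same codimension in $\mathbf M$ as the stratum of $z$ has in the sphere.
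Hence $ua+b'\ge b$ as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hyperbolic}]
In polar coordinates $x=\exp(t\omega)$ on $\HH_d$, the volume element is $\sinh^{d-1}t\,dt\,d\omega$, and
$$2\sinh\big(\tfrac12\dist(\exp t\omega,\exp t\omega')\big)=|\omega-\omega'|\sinh t.$$
Write $N^S_\delta$ for the packing numbers of orbits on $S^{d-1}$.
For $r\le1$ we obtain
\begin{equation}\label{eqn:polar}
v_r(\exp t\omega)\asymp r^d\,N^S_{r/\sinh t}(\omega).
\end{equation}
Put $(u_0,b)=(p,d-1)$ if $p\ge2$, and $(u_0,b)=(2,d)$ if $p<2$.
In both cases $D=\max\{q,\,d-(2\alpha+b)/u_0\}$.

\textit{Lower bound.}
As in the proof of Theorem \ref{thm:dichotomy}, $V(h)\ge ch^{-q}$.
Lemma \ref{lem:test} with $E=B(o,h)$ gives $V(h)\ge ch^{\alpha-d/2}$.
This settles the case $p<2$.

If $p\ge2$, choose a direction with $s/a=p$, and let $\Sigma$ be a small closed $s$-dimensional disk about it in its stratum.
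Put $\delta=h^{(2\alpha+d-1)/s}$, which is at most $h$ because $s\le d-1$.
Let
$$E=\{\exp t\omega\;:\;\dist(\omega,\Sigma)\le\delta,\ \ h/\delta\le\sinh t\le2h/\delta\}.$$
Then $\vol E\asymp(h/\delta)^{d-1}\delta^{d-1-s}=h^{-2\alpha}$.
By the slice theorem $N^S_\delta\le C\delta^{-a}$ on $\Sigma$, and hence also within distance $\delta$ of $\Sigma$.
So $v_h\le Ch^d\delta^{-a}$ on $E$ by \eqref{eqn:polar}.
Lemma \ref{lem:test} gives
$$V(h)\ge ch^{-d}\delta^a=ch^{-d+(2\alpha+d-1)/p}.$$
Thus $V(h)\ge ch^{-D}$ in both cases.

\textit{Upper bound.}
Every direction satisfies $d-1-s+u_0a\ge b$.
For $p\ge2$ this is the definition of $p$, and for $p<2$ it holds because $2a-s$ is a positive integer.
Also $N^S_\delta\ge1/\delta$, since the orbits of $\Gamma^0$ on the sphere are connected and have diameter at least $1$, as in Lemma \ref{lem:growth}.

Put $L=\log(3/h)$ and $u=u_0+1/L$.
Lemma \ref{lem:slice}, applied with the fixed exponent $u_0$, gives
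$$\int_{S^{d-1}}(N^S_\delta)^{-u}\le C\delta^{b+1/L}\log^{d-1}(3/\delta),\qquad0<\delta\le1.$$
Substitute $y=\sinh t$.
Since $b\in\{d-1,d\}$, we have $dt=(1+y^2)^{-1/2}dy\le y^{b-d}\,dy$.
By \eqref{eqn:polar}, for $h\le r\le1$,
$$r^{ud}\,\|1/v_r\|_u^u\le Cr^d+C\int_r^\infty y^{b-1}(r/y)^{b+1/L}\log^{d-1}(3y/r)\,dy\le Cr^bL^d.$$
For these $r$ we also have $r^{1/u}\asymp r^{1/u_0}$.
The sum in Lemma \ref{lem:scales} has at most $CL$ terms, so
$$V(h)\le CL^{d/2+1}\,h^{-q}\max_{h\le r\le1}r^{q-d+(2\alpha+b)/u_0}=CL^{d/2+1}h^{-D}.$$
Theorem \ref{thm:tube} completes the proof.
\end{proof}

\begin{eg}\label{eg:curvature}
Let $\Gamma=\mathbb U_1\times\SO_6$ act on $\R^{10}=\C^2\times\R^6$, with the circle $\mathbb U_1$ acting on $\C^2$ by scalars, and take $\alpha=3$.
Here $q=4$.
The pair $(a,s)$ equals $(1,3)$ on the unit sphere of $\C^2$, equals $(5,5)$ on that of $\R^6$, and equals $(6,9)$ elsewhere.
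So $p=3$ and $D=5$, and on $\HH_{10}$ the minimax risk is $n^{-6/11}$ up to logarithms.

The proofs of Lemmas \ref{lem:lower} and \ref{lem:test} apply unchanged to Euclidean space.
There, take $E=\{(z,y)\in\C^2\times\R^6:|z|\le h^{-3},\ |y|\le h\}$.
Then $\vol E\asymp h^{-6}=h^{-2\alpha}$, and $v_h\le Ch^{-3}h^9=Ch^6$ on $E$.
Hence $V(h)\ge ch^{-6}$, and the minimax risk on $\R^{10}$ is at least $cn^{-1/2}$.
So the same symmetry gives a strictly faster rate on hyperbolic space than on its tangent space.
On both, the rate is slower than the rate $n^{-3/5}$ suggested by the dimension of the orbit space.
\end{eg}

\end{document}
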